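# SUFFICIENT CONDITIONS IN THE CONTROL OF VARIATIONAL INEQUALITIES: A PROOF BY ONE LINEAR FORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ndoutoume proved that first order conditions imply global optimality for a control problem with convex cost governed by a variational inequality, provided that the subgradient operator has a symmetric proto-derivative and is weakly pseudo-convex relative to the adjoint state. We prove this theorem in three sentences, starting from the definitions. The two assumptions are used only to fix the sign of one linear form, so that no linearized state inclusion or adjoint identity is needed. The only intermediate inequality is itself a special case of the theorem. For the obstacle problem with square-integrable multipliers, it reduces to known sign conditions.

*Key words:* variational inequality, sufficient optimality condition, proto-derivative, weak pseudo-convexity, supporting half-space

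A control problem governed by a variational inequality usually has a nonconvex feasible set, so a stationary pair need not be optimal even when the cost is convex. Ndoutoume ([7], Theorems 3.2 and 3.3) showed that it is optimal under two assumptions on the subgradient operator: symmetry of its proto-derivative (Section 1) and weak pseudo-convexity (Section 2). His proof, the only one we know of, is already short. For each competing pair it derives a linearized state inclusion with a slack vector, pairs this with the adjoint inclusion to obtain an identity, and substitutes the identity into the subgradient inequalities. This is done for separated costs and then again for general costs. We replace these steps by a single observation: a linear form that is nonnegative on two sets is nonnegative on their sum. The theorem and its ingredients are Ndoutoume's, and the underlying principle is the classical sufficiency of Lagrange multipliers (cf. Everett [4]). Our contribution is the shorter deduction, given in Section 3.2. Sections 1 and 2 contain only definitions and examples. In what follows, $H$ is a real Hilbert space, and $\langle\cdot,\cdot\rangle$ denotes scalar products and duality pairings alike.

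**1. Symmetric proto-derivatives.** Let $\Gamma : H \rightrightarrows H$ and $(y,r)\in\operatorname{graph}\Gamma$. The *contingent derivative* of $\Gamma$ at $(y,r)$ is the mapping $D : H\rightrightarrows H$ whose graph is the Painlevé-Kuratowski upper limit of the sets
$$t^{-1}\big(\operatorname{graph}\Gamma-(y,r)\big)\qquad\text{as } t\downarrow 0 .$$
When these sets converge, $D$ is called the *proto-derivative* and is written $\Gamma'_{y,r}$ (cf. Rockafellar [8]).

To a pair $(p,\sigma)\in H\times H$ we attach the linear form
$$\ell_{p,\sigma}(w,d):=\langle d,p\rangle-\langle\sigma,w\rangle,\qquad (w,d)\in H\times H. \tag{1.1}$$
By the definition of the transpose (cf. Aubin and Frankowska [2]), $\sigma\in[D]^*(p)$ means that $\ell_{p,\sigma}\ge0$ on $\operatorname{graph}D$. Following [7], we call $D$ *symmetric* if $\operatorname{graph}D\subset\operatorname{graph}[D]^*$, that is, if
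$$\sigma\in D(p)\ \Longrightarrow\ \ell_{p,\sigma}\ge 0\ \text{ on }\operatorname{graph}D. \tag{1.2}$$

**Example 1.1.** Let $\beta$ be the subdifferential of the indicator function of $[0,+\infty[$. Its graph is the closed cone $\{(z,s): z\ge0,\ s\le0,\ zs=0\}$, so $\beta'_{0,0}=\beta$. This derivative is not symmetric, since $0\in\beta(1)$, $-1\in\beta(0)$ and $\ell_{1,0}(0,-1)=-1$.

**2. Weakly pseudo-convex mappings.** For $p\in H$, put $C(p):=\{c\in H:\langle c,p\rangle\ge0\}$.

**Definition 2.1** ([7], Definition 2.2). *Let $D$ be the contingent derivative of $\Gamma$ at $(y,r)$. The mapping $\Gamma$ is weakly pseudo-convex at $(y,r)$ relative to $p$ if*
$$\operatorname{graph}\Gamma-(y,r)\ \subset\ \operatorname{graph}D+\big(\{0\}\times C(p)\big). \tag{2.1}$$

In [7] the same inclusion is written one point at a time, as $\Gamma(z)\subset r+D(z-y)+C(p)$ for all $z\in\operatorname{Dom}\Gamma$. With $\{0\}$ in place of $C(p)$, it becomes the pseudo-convexity of Aubin and Frankowska [2].

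**Example 2.1.** Let $\Gamma(z)=e^z$ on $\mathbb R$. Its proto-derivative at $(0,1)$ is the identity, which is symmetric. Since $e^z-1-z>0$ for $z\neq0$, inclusion (2.1) holds at $(0,1)$ exactly when $p\ge0$.

**3. Optimal control of variational inequalities.** Let $U$ and $V$ be real Hilbert spaces, with $V$ dense in $H$ and with the usual identifications $V\subset H\subset V'$.

**3.1. The setting.** We are given linear operators $A:V\to V'$ and $B:U\to H$, an element $f\in H$, and lower semicontinuous proper convex functions $F$ on $H$ and $J$ on $V\times U$. The problem is

(P): $$\text{minimize } J(z,v)$$

over the *feasible* pairs, namely those $(z,v)\in V\times U$ for which
$$Bv-Az+f\in\partial F(z). \tag{3.1}$$
Subdifferentials are those of convex analysis. Note that $Az\in H$ for every feasible pair. Whenever $A^*p$ and $B^*p$ appear, they are understood to be defined, and we use only the identities
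$$\langle A^*p,z\rangle=\langle Az,p\rangle\quad(z\in V,\ Az\in H),\qquad \langle B^*p,v\rangle=\langle Bv,p\rangle\quad(v\in U).$$
If $A$ and $B$ are continuous, these hold for every $p\in V$.

From now on $(y,u)$ is a fixed feasible pair and $r:=Bu-Ay+f$. The first order condition of [7] is
$$(-A^*p,\,B^*p)\in\big((\partial F)'_{y,r}(p)\times\{0\}\big)+\partial J(y,u). \tag{3.2}$$
Neither symmetry nor weak pseudo-convexity alone makes it sufficient.

**Example 3.1.** Take $U=V=H=\mathbb R$, $A=0$, $B=1$ and $f=0$.

(a) Let $\partial F=\beta$, $J(z,v)=v$, $(y,u)=(0,0)$ and $p=1$. Then (2.1) and (3.2) hold, but the feasible pair $(0,-1)$ has smaller cost.

(b) Let $F(z)=e^z$, $J(z,v)=z-v$, $(y,u)=(0,1)$ and $p=-1$. Then the proto-derivative is symmetric and (3.2) holds, but every other feasible pair has smaller cost.

**3.2. The main theorem.**

**Theorem 3.1** (Ndoutoume [7], Theorem 3.3). *Suppose that*

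(i) *the proto-derivative $D:=(\partial F)'_{y,r}$ exists and is symmetric;*

(ii) *some $p$ satisfies* (3.2), *and $\partial F$ is weakly pseudo-convex at $(y,r)$ relative to this $p$.*

*Then $(y,u)$ is a global solution of* (P).

P r o o f. By (3.2), there is $\sigma\in D(p)$ with $(-A^*p-\sigma,\,B^*p)\in\partial J(y,u)$. The linear form $\ell_{p,\sigma}$ is nonnegative on $\operatorname{graph}D$ by (1.2) and on $\{0\}\times C(p)$ by the definition of $C(p)$, hence on their sum, which contains $\operatorname{graph}\partial F-(y,r)$ by (2.1). If $(z,v)$ is feasible, then $s:=Bv-Az+f$ lies in $\partial F(z)$, and so
$$J(z,v)-J(y,u)\ \ge\ \langle -A^*p-\sigma,\,z-y\rangle+\langle B^*p,\,v-u\rangle\ =\ \ell_{p,\sigma}(z-y,\,s-r)\ \ge\ 0. \tag{3.3}$$
□

**Corollary 3.1** ([7], Theorem 3.2). *If $J(z,v)=g(z)+h(v)$, Theorem 3.1 holds with* (3.2) *replaced by*
$$-A^*p\in(\partial F)'_{y,r}(p)+\partial g(y),\qquad B^*p\in\partial h(u). \tag{3.4}$$

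P r o o f. Adding subgradient inequalities gives $\partial g(y)\times\partial h(u)\subset\partial J(y,u)$, so (3.4) implies (3.2). □

This completes the proof of both theorems of [7]. It does not use the equality form of symmetry ([7], (1.5)), the linearized inclusion ([7], (3.9)), or the identities with a slack vector ([7], (3.8) and (3.16)). Moreover, no derivative occurs in (3.3), so that line alone proves the following.

**Corollary 3.2.** *The pair $(y,u)$ is a global solution of* (P) *whenever there are $p,\sigma\in H$ such that $(-A^*p-\sigma,\,B^*p)\in\partial J(y,u)$ and*
$$\ell_{p,\sigma}(z,s)\ \ge\ \ell_{p,\sigma}(y,r)\qquad\text{for all }(z,s)\in\operatorname{graph}\partial F. \tag{3.5}$$

**Remark 3.1.** Inequality (3.5) is the only intermediate assertion in our proof, and every proof of Theorem 3.1 establishes it as a special case. Indeed, given $(y,r)\in\operatorname{graph}\partial F$ and $\sigma\in D(p)$, take $U=V=H$, $A=0$, $B=I$, $f=0$, $u=r$ and $J=\ell_{p,\sigma}$. Then (3.2) holds, the feasible set is $\operatorname{graph}\partial F$, and the optimality of $(y,u)$ is exactly (3.5).

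Conditions of this kind are known. In finite dimensions and up to signs, (3.5) defines the locally adjoint mapping of a nonconvex set-valued mapping, which Mahmudov uses for differential inclusions (cf. [5], Section 2). For the obstacle problem, the quantity $\ell_{p,\sigma}(z-y,s-r)$ appears in the expansion of the cost given by Christof and Wachsmuth ([3], Lemma 3.1).

**Remark 3.2.** The statement of Theorem 3.2 in [7] ends by calling conditions (3.4) necessary as well as sufficient. The proof there concerns only sufficiency. Necessity is quoted from [6], and it requires assumptions beyond those of Section 3.1. For instance, take $U=V=H=\mathbb R$, $A=B=0$, $f=0$, $F(z)=z^4/4$, $g(z)=z$ and $h=0$. The only feasible state is $0$, so $(0,0)$ is optimal. The proto-derivative is the zero map, which is symmetric, and (2.1) holds with $p=0$. Yet for every $p$ the first inclusion in (3.4) reads $0=1$.

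**3.3. Application to the obstacle problem.** Let $\Omega\subset\mathbb R^n$ be bounded and open, $V=H_0^1(\Omega)$ and $H=L^2(\Omega)$. Let $F$ be the indicator function of the nonnegative cone of $H$, so that
$$\operatorname{graph}\partial F=\{(z,s)\in H\times H:\ z\ge0,\ s\le0,\ zs=0\ \text{ a.e. in }\Omega\}.$$

**Proposition 3.1.** *For this $F$ and for $p,\sigma\in L^2(\Omega)$, inequality* (3.5) *holds if and only if*
$$p\le0,\qquad \sigma\le0,\qquad pr=0,\qquad \sigma y=0\qquad\text{a.e. in }\Omega. \tag{3.6}$$
*Consequently,* (3.6) *and $(-A^*p-\sigma,\,B^*p)\in\partial J(y,u)$ together imply that $(y,u)$ is a global solution of* (P).

P r o o f. Under (3.6), the form $\ell_{p,\sigma}(z,s)=\int_\Omega(sp-\sigma z)\,dx$ is nonnegative on $\operatorname{graph}\partial F$ and vanishes at $(y,r)$. This gives (3.5).

Conversely, assume (3.5). Testing it with $(0,0)$ and $(2y,2r)$ gives $\ell_{p,\sigma}(y,r)=0$. Testing it with $(0,s)$ for $s\le0$, and with $(z,0)$ for $z\ge0$, then gives $p\le0$ and $\sigma\le0$. The functions $pr$ and $-\sigma y$ are therefore nonnegative, and their sum has integral zero, so both vanish a.e. The last assertion follows from Corollary 3.2. □

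For Tikhonov regularized costs, this criterion is contained, with the opposite sign convention, in results of Ahmad Ali, Deckelnick and Hinze ([1], Theorem 3.2) and of Christof and Wachsmuth ([3], Theorem 3.3). Those results also allow multipliers in $H^{-1}(\Omega)$.

The obstacle criterion stated in [7], (3.33)–(3.36), requires $p\le0$ but puts no sign condition on $\sigma$. The next example shows that this is not enough.

**Example 3.2.** Let $\Omega=\,]0,1[$, $Az=-z''$, $U=L^2(\Omega)$, $B=I$, $f=-1$, $g(z)=-\int_\Omega z\,dx$ and $h=0$. Take $y=u=p=0$, so that $r=-1$. Since $\operatorname{graph}\beta'_{0,-1}=\{0\}\times\mathbb R$, all the requirements of that criterion are met, with $\sigma=1$. However, for any nonzero $z\in C_c^\infty(\Omega)$ with $z\ge0$, the pair $(z,\,1-z'')$ is feasible and has negative cost. Hence $(y,u)$ is not optimal.

This does not conflict with Theorem 3.1. For $z>0$ the set $\beta'_{0,-1}(z)$ is empty while $\beta(z)$ is not. Thus, contrary to what is asserted in [7], $\beta$ is not weakly pseudo-convex at $(0,-1)$ relative to any $p$.

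## REFERENCES

[1] A. Ahmad Ali, K. Deckelnick and M. Hinze. Global minima for optimal control of the obstacle problem. arXiv:1810.08556, 2018.

[2] J. P. Aubin and H. Frankowska. Set-Valued Analysis. Birkhäuser, 1990.

[3] C. Christof and G. Wachsmuth. On second-order optimality conditions for optimal control problems governed by the obstacle problem. arXiv:1906.09065, 2019.

[4] H. Everett III. Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Oper. Res.*, **11** (1963), 399-417.

[5] E. N. Mahmudov. Optimal control of differential inclusions with endpoint and state constraints and duality. arXiv:2009.07721, 2020.

[6] J. L. Ndoutoume. Optimality conditions for control problems governed by variational inequalities. *Math. Oper. Res.*, **19** (1994), 676-690.

[7] J. L. Ndoutoume. Sufficient conditions of optimality for control problems governed by variational inequalities. *Serdica Math. J.*, **21** (1995), 185-200.

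[8] R. T. Rockafellar. Proto-differentiability of set-valued mappings and its applications in optimization. In Analyse non linéaire (eds. H. Attouch et al.), Gauthier-Villars, Paris, 1989, 449-482.
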